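# Self-Adjusting Packet Classification Beyond Dependency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A list of packet classification rules may be reordered in any way that preserves the verdict of every packet. Known competitive algorithms use only the orders allowed by a dependency graph, and with $n$ rules these can be $\Omega(n)$ times slower than the best correct order.

We determine, up to logarithmic factors, the competitive ratio against all correct orders when each arriving packet matches $O(1)$ rules that carry its verdict. A deterministic algorithm with unrestricted computation is $O(\sqrt n\log^7 n)$-competitive. For arbitrary match predicates, no randomized algorithm is better than $\Omega(\sqrt{n/\log n})$-competitive. A lower bound of $n^{\Omega(1)}$ holds already for access control lists with two prefix fields and two actions. Its proof constructs a code that polynomial-size monotone circuits can list-recover.

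These lower bounds depend on stopping at the first match. Suppose the scan instead stops when the verdict is determined, and every possible packet matches $O(1)$ rules with its verdict. Then a constant ratio is achievable, counting rule tests and swaps, even with insertions and deletions.

## 1 Introduction

Many firewalls classify a packet by scanning a list of rules until one matches. The scan is short if the useful rules are near the head, so the list should follow the traffic. Pacut, Vanerio, Addanki, Pourdamghani, Rétvári and Schmid [1] gave this idea a competitive guarantee. They require every rule to stay behind the higher-priority rules that overlap it. Their algorithm Move-Recursively-Forward is 4-competitive against an offline algorithm under the same restriction.

The restriction is sufficient for correctness, but it is not necessary. Suppose that $n-1$ accepting rules all overlap a low-priority denying rule in the same region. Any one of them shields that region, so the denying rule can be second in the list. The dependency graph puts it last.

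An operator cares only about the verdicts. Can a self-adjusting list compete with *every* correct way of ordering the rules?

The new difficulty is choice. A rule can be brought forward behind many different sets of shielding rules. An offline algorithm picks a small set that shields many future requests at once. An online algorithm must guess this set, and it pays for every revision.

### 1.1 Contributions

Call a rule a *candidate* for a packet if it matches the packet and carries its verdict.

**A nearly tight competitive ratio.** If every arriving packet has at most $r$ candidates, our deterministic algorithm Move-and-Repack is $O(r^2\sqrt n\log^7 n)$-competitive (Theorem 5). It is not a polynomial-time algorithm. For arbitrary match predicates, every randomized algorithm has ratio $\Omega(\sqrt{n/\log n})$, even for $r=1$ (Theorem 7). Hence for constant $r$ the optimal ratio is $\widetilde\Theta(\sqrt n)$, with or without randomization.

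**A threshold for ordinary rules.** If every possible packet has one candidate, the correct lists are the linear extensions of a partial order, and the ratio 4 of [1] applies. With two candidates, the randomized ratio can be $\Omega(n^\varepsilon)$, for rules that consist of a source prefix, a destination prefix, and *accept* or *deny* (Theorem 12). On these inputs every online algorithm pays $\Omega(n)$ per packet, as a static list would. The constant $\varepsilon$ is very small.

**Insertions and deletions.** Constant competitiveness under non-transitive updates was left open in [1]. We obtain it for a classifier that stops when its test outcomes determine the verdict. If every possible packet has at most $\rho$ candidates, this classifier is $O(\rho^2)$-competitive against all correct first-match lists (Theorem 13). We do not settle the update question for classifiers that stop at the first match.

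### 1.2 Related Work

**Competitive algorithms for list access.** Move-To-Front [3] is 4-competitive with paid exchanges, and a ratio of 3.3904 is now known [4]. Precedence constraints were introduced in [1, 2]. To our knowledge, no upper bound below the trivial $n$ was known against all correct orders.

**Requests with alternatives.** If all rules have the same action, our problem is online min-sum set cover [5, 6]. There, deterministic algorithms lose a factor $\Omega(r)$ for $r\le n/2$ [5], so Theorem 5 must depend on $r$. Basiak, Bienkowski and Tatarczuk [7] achieve $O(r^2)$. We borrow their practice of moving an item once it has collected enough credit. The promotion rule in Section 6 is essentially theirs.

**Policy-preserving rule ordering.** Harada, Tanaka and Mikawa [8] study offline heuristics for reordering rules while preserving the policy. The resulting constraints are AND/OR precedence constraints [9], and Lemma 1 is the familiar union property of antimatroids [10]. The cover rules of CacheFlow [11] cut dependency chains, in the same spirit as Section 6.

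**Lower bounds for online covering.** Doron-Arad and Naor [12] prove a randomized $\widetilde\Omega(\sqrt m)$ bound for online set cover with $m$ sets. Hoppenworth, Long, Mahabadi and Tarnawski [13] prove lower bounds for online directed Steiner network, using a label-covering instance built from points, lines and polynomials. These are the closest precedents for our lower bounds. In those problems purchases are permanent and have fixed prices. In a list, the price of a rule is its current depth, and the construction must defeat an algorithm that keeps a constant fraction of all rules near the head.

**Techniques.** Repacking adapts the logarithmic method of Bentley and Saxe [14]. Our decoder is singleton arc consistency [15]. The link between consistency algorithms and monotone circuits goes back to Feder and Vardi [16]. Propagation on expanders is used for decoding in [17] and for list recovery in [18].

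### 1.3 Organization

Section 2 presents the model and the algorithm, and Section 3 analyzes it. Section 4 proves the nearly matching lower bound. Section 5 treats prefix rules, Section 6 treats updates, and Section 7 concludes.

## 2 Self-Adjusting List with Alternatives

### 2.1 Optimization Model: List Access over All Correct Orders

**The rules.** There are $n$ rules, known in advance and ordered by priority. Each matches a set of packets and has an action. Every packet matches some rule, and its *verdict* is the action of its highest-priority match. A list is *correct* if the first match of every possible packet carries that packet's verdict.

**The requests.** The list starts in priority order, and packets arrive one at a time. The first matching rule *serves* the packet, at a cost equal to its position. Between requests, adjacent rules may be swapped at cost 1 per swap. The list must remain correct.

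To *merge* sequences of rules means to concatenate them and keep the first occurrence of each rule.

**Lemma 1.** *Merging prefixes of correct lists gives a prefix of a correct list. Any two correct lists are joined by a shortest sequence of swaps that visits only correct lists.*

*Proof.* Append the priority list to the given prefixes and merge. For any packet, consider the earliest prefix that contains a match. The first match in that prefix carries the verdict, and it is also the first match in the merged list.

To turn $\pi$ into $\sigma$, move the first rule of $\sigma$ forward to its place, then the second, and so on. Every swap removes an inversion. Every intermediate list is a merge of $\sigma[1..i]$, $\pi[1..h]$, $\sigma[1..i+1]$ and $\pi$, for some $i$ and $h$. ∎

We may therefore ignore the correctness of intermediate lists when counting swaps.

### 2.2 Online Algorithms and Competitive Analysis

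An algorithm is $c$-competitive if $\mathbb E[\mathrm{ALG}]\le c\cdot \mathrm{OPT}+a$ on every input, where $a$ is independent of the request sequence. The offline optimum OPT follows the same rules and may rearrange its list throughout. The adversary is oblivious, and computation is free.

### 2.3 Algorithm Move-and-Repack

A *$j$-support* of a rule $x$ is a prefix of a correct list that ends with $x$ and has length at most $j$. The algorithm moves a rule forward together with a support. Supports chosen separately may share very little, so it periodically replaces them by supports that overlap heavily.

Assume $n\ge4$, and let $b$ be the least power of two with $b^2\ge n$. Put
$$\lambda=2\log_2 b+2,\qquad M=12r\lambda^2 .$$
Below, $j$ and $s$ are powers of two, and $j\le b/2$.

**Shelves.** There is a *shelf* $(j,s)$ whenever $2bj\le s\le b^2$, so there are at most $\lambda^2$ shelves. Its *bundle size* is $N=js/b$, which satisfies $2j\le N\le s/2$.

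A shelf holds a set of rules, each with a chosen $j$-support. It is divided into tiers $t=0,1,\dots$

- In tier 0, the support of each rule is a separate *piece*.
- Tier $t\ge1$ consists of *bundles*. A bundle has exactly $2^tb$ rules, whose supports together contain at most $N$ distinct rules. The merge of these supports is one piece.

All shelves start empty. Let $s_j(x)$ be the least $s$ such that shelf $(j,s)$ holds $x$, or $2b^2$ if there is none.

**The list.** Write down all pieces, shelf by shelf in a fixed order of nondecreasing $s$, and within a shelf in order of creation. Append the priority list and merge. The result is correct by Lemma 1.

**On the arrival of a packet:**

1. Serve it. Let $\ell$ be the minimum of $s_j(x)$ over all its candidates $x$ and all $j$.
2. Consider in turn each pair $(x,j)$ such that $x$ is a candidate with a $j$-support. If currently $s_j(x)>2bj$, put $s=s_j(x)/2$ and do the following.
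   - Add credit $\ell$ to a counter for $(x,j,s)$. All counters start at zero.
   - If the counter is now at least $js$, reset it and *insert* $x$ into tier 0 of shelf $(j,s)$. Use a copy of its support from shelf $(j,2s)$, or any $j$-support if $s=b^2$.
   - For $t=0,1,\dots$, *sweep* tier $t$ of this shelf if it holds at least $M2^tb$ rules.

**Sweeping tier $t$.** As long as some $2^{t+1}b$ rules of the tier admit $j$-supports with at most $N$ distinct rules in total, move them to tier $t+1$ as a bundle with these new supports. Then *evict* the remaining rules of tier $t$ from the shelf. All old pieces of the tier are deleted.

Between step 1 and the handling of $(x,j)$, the value $s_j(x)$ can only grow. Hence every credit satisfies $\ell\le 2s$.

## 3 Competitive Analysis of Move-and-Repack

**Analysis overview.** We first bound the algorithm's cost by the sum of the values $\ell$. We then divide the run of OPT into epochs in which its short scans touch few distinct rules. The rules that serve those scans can all be bundled together, so a sweep evicts few of them.

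### 3.1 Preliminaries and Notation

Let $A$ be the sum of $\ell$ over all requests, and let $J$ be the sum of $js$ over all insertions. An insertion consumes at least $js$ credit, and a request distributes at most $r\lambda\ell$. Therefore
$$J\le r\lambda A. \tag{1}$$

The *level* of a rule is the least $s$ such that the rule occurs in a piece on some shelf $(j,s)$, or $2b^2$ if there is none. Put $\Lambda=4M\lambda^2$.

**Lemma 2.** *The position of a rule is always at most $\Lambda$ times its level.*

*Proof.* Tier 0 holds at most $Mb$ rules. By induction, tier $t$ holds fewer than $2M2^tb$ rules: it has fewer than $M2^tb$ before a sweep of tier $t-1$, and it receives fewer than that many.

A bundle requires $2^tb\le N$, so at most $\lambda$ tiers are used. The pieces of shelf $(j,s)$ thus have total length at most
$$Mbj+2MN\lambda\le 2M\lambda s.$$
Summing over $j$, and over the powers of two up to $s$, gives at most $\Lambda s$. For level $2b^2$ the claim is trivial. ∎

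In particular, the total access cost is at most $\Lambda A$.

### 3.2 How Much Do Rearrangements Cost?

**Lemma 3.** *The algorithm makes at most $16\Lambda J+4\Lambda b^2n$ swaps.*

*Proof.* Create and delete the occurrences of rules in pieces one at a time. Each such step moves at most one rule in the merged list.

When an occurrence of $z$ is created on shelf $(j,s)$, give it the *price* $\Lambda\max\{s,\operatorname{level}(z)\}$, using the level before the creation. By Lemma 2, the creation costs at most this price.

Deleting the occurrence costs at most $\Lambda$ times the new level of $z$. If that level is at most $s$, the price covers this cost too. Otherwise the level has increased. Between two decreases of the level, such deletion costs grow geometrically. Their sum is at most twice the price of the creation that next lowers the level, or at most $4\Lambda b^2$ if there is none. Hence the number of swaps is at most four times the total price, plus $4\Lambda b^2n$.

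An insertion into shelf $(j,s)$ creates at most $j$ occurrences of rules of level at most $2s$. Their total price is at most $2\Lambda js$.

If the shelf receives $I$ insertions, it forms at most $\sum_{t\ge1}I/(2^tb)\le I/b$ bundles. Each has price at most $2\Lambda b^2N$, which adds at most $2\Lambda js$ per insertion. The total price is therefore at most $4\Lambda J$. ∎

### 3.3 Bounding the Competitive Ratio

Fix a shelf $(j,s)$ and a run of OPT. Call a request *short* if OPT serves it within the first $j$ positions. The prefix that OPT scans is then a $j$-support of the serving rule.

Partition the requests greedily into maximal *epochs* in which the prefixes scanned on short requests contain at most $N$ distinct rules in total. A rule is *good* in an epoch if OPT uses it to serve a short request of that epoch.

**Lemma 4.** *Suppose the shelf receives $I$ insertions. The total credit that its counters receive for rules that are good in the current epoch is at most*
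$$48b\cdot\mathrm{OPT}+6b^5+6\lambda\, jsI/M .$$

*Proof.* From the first request of an epoch to the first request of the next, more than $N$ rules visit the first $j$ positions of OPT's list. They start at distinct positions, and a swap moves one rule forward by one position. So OPT makes at least
$$\sum_{i=j+1}^{N+1}(i-j)\ge N^2/8$$
swaps in this interval. There are therefore at most $8\,\mathrm{OPT}/N^2+1$ epochs.

An epoch has at most $N$ good rules. Any $2^{t+1}b$ of them can form a bundle, using the prefixes scanned by OPT. A sweep of tier $t$ therefore evicts fewer than $2^{t+1}b$ good rules. This tier is swept at most $I/(M2^tb)$ times. Over all tiers and epochs, at most $2\lambda I/M$ evictions remove a good rule.

A counter always stays below $js+2s\le3js$. A rule evicted $e$ times during an epoch is inserted at most $e+1$ times in it, so it receives at most $3js(e+2)$ credit. Summing over good rules and epochs gives at most
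$$6jsN\left(\frac{8\,\mathrm{OPT}}{N^2}+1\right)+\frac{6\lambda\, jsI}{M}.$$
Finally, $jsN=bN^2$ and $N\le b^2$. ∎

**Theorem 5.** *For every rule set, Move-and-Repack is $O(r^2\sqrt n\log^7n)$-competitive on inputs in which each arriving packet has at most $r$ candidates.*

*Proof.* Suppose OPT serves a request with the rule $x$ at position $c$. This rule is a candidate.

If $c>b/2$, then $\ell\le2b^2<4bc$. Otherwise let $j$ be the least power of two with $j\ge c$, and consider the moment when $(x,j)$ is handled. If $s_j(x)=2bj$, then again $\ell<4bc$. In the remaining case, $\ell$ is credited to $x$ on a shelf $(j,s)$, and $x$ is good for that shelf.

Summing Lemma 4 over all shelves gives
$$A\le(4b+48\lambda^2b)\,\mathrm{OPT}+6\lambda^2b^5+6\lambda J/M .$$
By (1) and the choice of $M$, the last term is at most $A/2$. Thus $A=O(\lambda^2b)\,\mathrm{OPT}+O(\lambda^2b^5)$.

By Lemmas 2 and 3 and by (1), the algorithm pays $O(r\lambda\Lambda A+\Lambda b^2n)$. Since $\Lambda=48r\lambda^4$ and $b<2\sqrt n$, the theorem follows. ∎

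## 4 Lower Bound

Both of our lower bounds use the same adversary. It reveals a random message one symbol at a time. A single short prefix serves the whole message, but each new symbol forces the online algorithm to fetch many rules.

**Lemma 6.** *Fix constants $\alpha,\beta\in(0,1]$. Suppose a rule set has packets $p_{t,y}$ for $t\in[T]$ and $y\in[Q]$, and integers $k$ and $\ell$ with $\alpha n\le\ell\le n/2$, such that:*

*(a) For every $(y_1,\dots,y_T)$, some correct list serves all packets $p_{t,y_t}$ within its first $k$ positions.*

*(b) For every $t$ and every set $P$ of $2\ell$ rules, at least half of the values $y$ have the following property. Every correct list that serves $p_{t,y}$ within its first $\ell$ positions has at least $\beta k$ rules from outside $P$ in those positions.*

*Then there is an input distribution on which every online algorithm pays $\Omega(n)$ per packet in expectation, and every randomized algorithm has ratio $\Omega(\min\{T,n/k\})$.*

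*Proof.* The input consists of phases of $T$ rounds. In round $t$, draw a fresh uniform $y$ and request $p_{t,y}$ exactly $k$ times.

Let $P$ be the first $2\ell$ rules of the online list when the round's first packet arrives. With probability at least $1/2$, the value $y$ has the property in (b). Then either all $k$ requests cost more than $\ell$, or at least $\beta k$ rules each move forward by at least $\ell$ positions. The expected cost of the round is at least $\beta k\ell/2$.

Before each phase, the offline algorithm moves the prefix given by (a) to the front. This is correct by Lemma 1 and takes at most $kn$ swaps. It therefore pays at most $kn+Tk^2$ per phase, against an expected $\Omega(Tkn)$ online. Taking many phases removes any additive term. ∎

**Theorem 7.** *For infinitely many $n$, there is a set of $n$ rules with two actions on which every randomized algorithm has ratio $\Omega(\sqrt{n/\log n})$. The match predicates are unrestricted, and each requested packet matches only one rule.*

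*Proof.* For a large integer $d$, put
$$k_0=2d\lceil\log_2d\rceil,\qquad m=k_0d,\qquad T=d,\qquad Q=2d+2 .$$
Then $Q^T\le2^{k_0}$ and $TQ\le m$.

*The code.* For each message $w\in[Q]^T$, choose an independent uniform $k_0$-subset $E(w)$ of $[m]$. Fix $P\subseteq[m]$ with $|P|\le m/64$. The probability that $P$ contains at least half of $E(w)$ is at most $2^{k_0}64^{-k_0/2}=4^{-k_0}$. The probability that this happens for $d+1$ messages is at most
$$(2^{k_0}4^{-k_0})^{d+1}<2^{-m}.$$
By a union bound over $P$, we can fix the sets so that every such $P$ contains at least half of $E(w)$ for at most $d$ messages.

*The rules.* Take $m$ accepting *base rules*, identified with $[m]$. Below them in priority, take a denying rule $z_{t,y}$ for each pair $(t,y)$. A *witness* for $z_{t,y}$ is a set $E(w)$ with $w_t=y$. There are two kinds of packets.

- The packet $p_{t,y}$ matches only $z_{t,y}$.
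- For each $S\subseteq[m]$ that contains no witness for $z_{t,y}$, one packet matches exactly $z_{t,y}$ and the base rules outside $S$. Its verdict is *accept*.

A list is correct exactly when every $z_{t,y}$ is preceded by a witness. Indeed, if the set $S$ of base rules before $z_{t,y}$ contains no witness, the packet for $S$ is denied. If it contains one, it is not a subset of any witness-free set, so all packets of the second kind for $z_{t,y}$ are accepted.

*The adversary.* Apply Lemma 6 with $k=k_0+T$, $\ell=\lfloor m/128\rfloor$ and $\beta=1/4$. For (a), put $E(w)$ first, followed by the rules $z_{t,w_t}$. For (b), exclude the at most $d$ values $w_t$ for which $P$ contains at least half of $E(w)$. For any other value $y$, every witness has more than $k_0/2$ rules outside $P$.

Since $n=\Theta(d^2\log d)$ and $\min\{T,n/k\}=\Theta(d)$, the theorem follows. ∎

## 5 Lower Bound for Two Prefix Fields

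The previous construction uses exponentially many packets to express "some witness is present". With prefix rules, we will compute this condition by a small monotone circuit instead. This requires a special code.

### 5.1 A Code with a Monotone Decoder

We view a word $c\in\mathbb F_q^g$ as a set of $g$ *labels* $(v,c_v)$. The decoder has one input bit for each of the $gq$ labels.

**Theorem 8.** *For infinitely many $g$, there are a prime $q$ with $12g\le q\le g^{O(1)}$, a code $\mathcal C\subseteq\mathbb F_q^g$, and maps $\varphi_1,\dots,\varphi_T:\mathcal C\to\mathbb F_q$ with $T=\lfloor g/1000\rfloor$, such that:*

*(i) The map $(\varphi_1,\dots,\varphi_T)$ is onto $\mathbb F_q^T$.*

*(ii) For all $t$ and $y$, some monotone circuit $F_{t,y}$ of size $g^{O(1)}$ accepts a set of at most $2g^2$ labels exactly when the set contains a codeword $c$ with $\varphi_t(c)=y$.*

*(iii) For every set $S$ of at most $2g^2$ labels, fewer than $6g$ codewords have at least half of their labels in $S$.*

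We use a standard consequence of Ramanujan graphs [19]. For $\Delta=402$ and infinitely many $g$, there is a $\Delta$-regular graph $\Gamma$ on $V=[g]$ with
$$e(U,V\setminus U)\ge0.9\,\Delta\,|U|\,|V\setminus U|/g\qquad\text{for all }U\subseteq V. \tag{2}$$
Let $g$ be large, put $L=6g^2$, and choose a prime $q$ between $L^{200\Delta}$ and $2L^{200\Delta}$.

A *compatibility graph* has the labels as vertices, and joins labels only at positions adjacent in $\Gamma$. It defines a *star constraint* for each $v\in V$, on $v$ and its neighbors. An assignment to these positions is allowed if:

- the label at $v$ is compatible with all $\Delta$ neighboring labels, and
- no other label at $v$ is compatible with $0.8\Delta$ or more of them.

The codewords are the words that satisfy all star constraints.

**Lemma 9.** *Some compatibility graph has at least $q^{g/400}/2$ codewords and is sparse, meaning that every set $Z$ of at most $L$ labels spans at most $0.51\Delta|Z|$ edges.*

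*Proof.* Include each possible edge independently with probability $\theta=q^{-1.995/\Delta}$. Fix a word $c$ and condition on its $g\Delta/2$ edges being present. The second star condition fails somewhere on $c$ with probability at most $gq2^\Delta\theta^{0.8\Delta}=o(1)$.

Next fix a set $Z'$ of $z\le L$ labels outside $c$. At most $2zL$ possible edges join $Z'$ to $Z'\cup c$, and they are unaffected by the conditioning. For $\mu=\lceil0.51\Delta z\rceil$, the probability that at least $\mu$ of them are present is at most
$$\binom{2zL}{\mu}\theta^\mu\le(L\theta)^\mu\le q^{-1.99\cdot0.51z}\le q^{-1.01z}.$$
There are at most $(gq)^z$ choices of $Z'$, so the sum of these probabilities is $o(1)$. Also, $Z\cap c$ spans at most $\Delta|Z\cap c|/2$ edges.

Thus, with conditional probability at least $1/2$, the graph is sparse and $c$ is a codeword. The expectation of $|\mathcal C|\cdot\mathbf 1[\text{sparse}]$ is therefore at least $q^g\theta^{g\Delta/2}/2=q^{g/400}/2$. ∎

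Fix such a graph. A *system* $Z$ assigns a nonempty set $Z_v$ of values to each variable $v$. We identify it with its set of labels.

- It is *consistent* if, for every constraint and every variable in that constraint, each value of the variable extends to an allowed assignment within $Z$.
- It is *strongly consistent* if each label $(v,a)\in Z$ has a consistent system $Y\subseteq Z$ with $Y_v=\{a\}$.

Strongly consistent systems are consistent. Every nonempty union of codewords is strongly consistent.

The next lemma says that in a small strongly consistent system, one well-chosen label determines a whole codeword.

**Lemma 10.** *Let $Z$ be strongly consistent for the star constraints, with $|Z|\le L$. There are a codeword $c\subseteq Z$ and a set $K\subseteq c$ with $|K|\ge0.9g$ such that the following holds. If $Y\subseteq Z$ is consistent and $Y_v=\{a\}$ for some $(v,a)\in K$, then $Y=c$.*

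*Proof.* A *slot* is a label $(v,a)\in Z$ together with a neighbor $u$ of $v$. Its degree is the number of labels of $Z$ at $u$ that are compatible with $(v,a)$. There are $\Delta|Z|$ slots, each of degree at least one. By sparsity, their degrees sum to at most $1.02\Delta|Z|$.

Call an edge within $Z$ *rigid* if both of its slots have degree one. Slots of degree at least two have total degree at most $0.04\Delta|Z|$. Hence at most $0.08\Delta|Z|$ slots are *loose*, that is, without a rigid edge. Some connected component $K$ of the graph of rigid edges on $Z$ therefore has at most $0.08\Delta|K|$ loose slots.

Let $Y\subseteq Z$ be consistent, with $Y_v=\{a\}$ for some $(v,a)\in K$. Such a $Y$ exists by strong consistency. If a rigid edge joins $(v,a)$ to $(u,a')$, consistency forces $Y_u=\{a'\}$. Propagating along rigid edges shows that $K$ has at most one label per position, and that $Y$ coincides with $K$ on the set $U$ of these positions.

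Each edge of $\Gamma$ leaving $U$ gives a loose slot of $K$. By (2),
$$0.9\Delta|U||V\setminus U|/g\le0.08\Delta|U|,$$
so $|V\setminus U|<g/10$.

Suppose the set of positions with $|Y_v|>1$ is nonempty. It has fewer than $g/10$ elements. By (2), one of them has at least $0.8\Delta$ neighbors at which $Y$ has a single value. Two different values at this position are both compatible with those neighbors. This contradicts consistency with its star constraint.

Thus $Y$ is a single codeword containing $K$. The union of two such codewords is again a consistent system of the kind considered, so the codeword is unique. ∎

*Proof of Theorem 8.*

(i) Take $(\varphi_1,\dots,\varphi_T)$ to be a uniformly random affine map $\mathbb F_q^g\to\mathbb F_q^T$. Its values at distinct codewords are uniform and pairwise independent. By Chebyshev's inequality, it misses a given message with probability at most $q^T/|\mathcal C|$. Since $q^{2T}<|\mathcal C|$, some choice misses none.

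(ii) Write $\varphi_t(c)=w_0+\sum_vw_vc_v$. Add variables $\xi_0,\dots,\xi_g$ over $\mathbb F_q$, with constraints
$$\xi_0=w_0,\qquad \xi_v=\xi_{v-1}+w_vc_v,\qquad \xi_g=y .$$
Let $F_{t,y}(S)=1$ if the enlarged problem has a strongly consistent system whose labels at the original positions lie in $S$.

A codeword in $S$ with $\varphi_t(c)=y$ gives such a system. Conversely, suppose $|S|\le L$ and such a system exists. Apply Lemma 10 to its restriction to $V$, and take a consistent subsystem that fixes a label of $K$. On $V$ this subsystem is a codeword $c\subseteq S$. The added constraints then force the partial sums one after another, so $\varphi_t(c)=y$.

It remains to build the circuit. Let $\nu=O(gq)$ be the number of variable–value pairs. One round of deleting values that have no allowed extension is a monotone computation of polynomial size, since the constraints have constant arity. After $\nu$ rounds, what remains is the largest consistent subsystem, or nothing if there is none. Here we use that the constraints connect all variables. Call this computation AC.

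Now start from $S$ and all values of the added variables. In each of $\nu$ outer rounds, keep a pair $(v,a)$ only if it survives AC after the other values of $v$ are removed. No strongly consistent subsystem loses a value, and a nonempty fixed point is strongly consistent. The OR of the surviving pairs therefore computes $F_{t,y}$.

(iii) Apply Lemma 10 to the union of $i\le6g$ distinct codewords. One of them contains $K$, and no other meets $K$. Removing it and repeating shows that the union has at least $0.9gi$ labels.

So $6g$ codewords cover at least $5.4g^2$ labels. If each had at least half of its labels in $S$, they would cover at most $2g^2+3g^2$, a contradiction. ∎

### 5.2 How to Express a Circuit by Rules?

**Lemma 11.** *For every monotone circuit with $G$ gates of fan-in two, inputs included, and every $W$, there is a rule set with two prefix fields and two actions as follows. It has $W$ ballast rules for each input, and $O(G^2)$ other rules whose number does not depend on $W$. Every packet matches at most four rules and has at most two candidates. Each gate $j$ has a packet whose only candidate is a rule $B_j$, and:*

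*(a) If a prefix of a correct list contains $B_j$, then $j$ is true on the set of inputs whose ballast lies entirely in that prefix.*

*(b) For every set $X$ of inputs, some correct list places the rules $B_j$ of all gates true on $X$ before all ballast of inputs outside $X$.*

*Proof.* Subdivide every wire by a copying gate. We can then color the gates *accept* and *deny* so that each gate differs from its predecessors. Pad with copying gates until $G$ is a power of two, and number the gates topologically from 0.

Packets are the cells $(x,y)$ with $0\le x<2G$ and $0\le y<Y$, where $Y$ is the least power of two that is at least $2G+W$. Take the following rules:

- a column $C_x=\{x\}\times[0,Y)$ for every $x$;
- a row $R_y=[0,2G)\times\{y\}$ for every $y<2G$;
- a box $B_j=\{2j,2j+1\}^2$ for every gate $j$.

All are prefix rules. The action of $B_j$ is the color of $j$, and the four lines through $B_j$ have the opposite action. Priority decreases gate by gate, in the order $R_{2j},C_{2j},B_j,R_{2j+1},C_{2j+1}$.

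The remaining rules are single cells and have top priority. For an input $j$, its ballast consists of $W$ cells of $C_{2j}$ with $y\ge2G$, with the action opposite to that of $C_{2j}$. Every cell of $[0,2G)^2$ not listed below gets a *mask*, with the action opposite to that of its row.

In the table, a non-input gate $j$ has predecessors $i$ and $i'$.

| Gate $j$ | Cell | Condition imposed on the list |
|---|---|---|
| any | $(2j+1,2j+1)$ | $B_j$ precedes $R_{2j+1}$ and $C_{2j+1}$ |
| non-input | $(2i+1,2j)$ | $C_{2i+1}$ precedes $R_{2j}$ |
| non-input | $(2j,2i'+1)$ | $R_{2i'+1}$ precedes $C_{2j}$ |
| OR | $(2j,2j)$ | $R_{2j}$ or $C_{2j}$ precedes $B_j$ |
| AND | $(2j+1,2j)$ | $R_{2j}$ precedes $B_j$ |
| AND or input | $(2j,2j+1)$ | $C_{2j}$ precedes $B_j$ |
| input | each ballast cell | its ballast rule precedes $C_{2j}$ |

The fifth and sixth conditions use the first. For example, cell $(2j+1,2j)$ requires $R_{2j}$ or $C_{2j+1}$ to precede $B_j$, and the latter is excluded.

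The bounds on matches and candidates follow by inspecting the cells. The packet of gate $j$ is $(2j+1,2j+1)$. Claim (a) follows from the table by induction on $j$.

For (b), call the following rules *true*:

- all masks;
- the ballast and $C_{2j}$, for each input $j\in X$;
- $B_j$, $R_{2j+1}$ and $C_{2j+1}$, for each true gate $j$;
- $R_{2j}$ if the predecessor $i$ is true, and $C_{2j}$ if the predecessor $i'$ is true.

List the true rules in priority order, followed by the others in priority order. Masked cells get the right verdict. Every condition in the table asks that a rule be preceded by one of certain higher-priority rules. If the rule is true, so is one of those rules. If it is not true, all of them precede it. Hence the list is correct. ∎

### 5.3 Bounding the Competitive Ratio

One obstacle remains. Theorem 8 controls only small sets of labels, whereas Lemma 6 concerns a constant fraction of the list. We bridge this gap by representing each label as a Reed–Solomon codeword.

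**Theorem 12.** *There is a constant $\varepsilon>0$ such that, for infinitely many $n$, some set of $n$ rules forces every randomized algorithm to have ratio $\Omega(n^\varepsilon)$. The rules have two actions and two prefix fields of $O(\log n)$ bits. Every packet matches at most four rules and has at most two candidates.*

*Proof.* Take the code of Theorem 8, a prime $h\in[g^2,2g^2]$, and a constant $D$ with $h^D\ge gq$. Assign to the labels distinct polynomials over $\mathbb F_h$ of degree less than $D$. The *curve* of a label is the graph of its polynomial. It has $h$ points in $\mathbb F_h^2$, and two curves share at most $D-1$ points.

We need the following form of the Johnson bound.

$(*)$ *If $|X|\le h^2/(4D)$, then fewer than $h$ curves have at least half of their points in $X$.*

Suppose $h$ curves do. Let $d_x$ count those through $x\in X$, and put $\Sigma=\sum_xd_x\ge h^2/2$. Then
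$$\sum_xd_x^2\le\Sigma+(D-1)h^2\le(2D-1)\Sigma .$$
By Cauchy–Schwarz, $|X|\ge\Sigma/(2D-1)>h^2/(4D)$, a contradiction.

*The rules.* Build a circuit whose inputs are the $h^2$ points. Compute each label as the AND of its curve, and feed the labels into all circuits $F_{t,y}$. Apply Lemma 11, with $W$ equal to the number of non-ballast rules. Then $n=(h^2+1)W=g^{O(1)}$.

Let $p_{t,y}$ be the packet of the output gate of $F_{t,y}$. We verify Lemma 6 with
$$Q=q,\qquad k=(gh+1)W,\qquad \ell=\lfloor h^2W/(16D)\rfloor,\qquad \beta=1/32 .$$

*Condition (a).* By Theorem 8(i), each message has a codeword. The curves of its labels contain at most $gh$ points, and all required outputs are true on these points. Lemma 11(b) gives the list.

*Condition (b).* Given $P$, let $X$ be the set of points with at least half of their ballast in $P$. Then $|X|\le4\ell/W\le h^2/(4D)$. Let $S$ be the set of labels with at least half of their curve in $X$. By $(*)$, $|S|<h\le2g^2$. Exclude the values $\varphi_t(c)$ of codewords with at least half of their labels in $S$. By Theorem 8(iii), this excludes fewer than $6g\le q/2$ values.

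Let $y$ be any other value, and suppose a correct list serves $p_{t,y}$ within its first $\ell$ positions. Let $X'$ be the set of points whose ballast lies entirely in these positions. By $(*)$, fewer than $h$ curves lie in $X'$. By Lemma 11(a) and Theorem 8(ii), their labels contain a codeword $c$ with $\varphi_t(c)=y$.

More than $g/2$ labels of $c$ are outside $S$, and each has more than $h/2$ points outside $X$. For large $g$, these give at least
$$gh/4-Dg^2/2\ge gh/8$$
distinct points of $X'\setminus X$. Each has more than $W/2$ ballast rules outside $P$. The first $\ell$ positions thus contain at least $ghW/16\ge k/32$ rules from outside $P$.

Lemma 6 gives the ratio $\Omega(\min\{T,n/k\})=\Omega(g)=n^{\Omega(1)}$. ∎

## 6 Handling Insertions and Deletions

The lower bounds exploit that a match ends the scan, so a rule cannot be tested until it is shielded. We now remove this feature from the online classifier.

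### 6.1 Model: Scanning Until the Verdict Is Determined

A *certifying list* may be in any order. It tests rules from the head, and stops when all packets with the same outcomes so far have the same verdict. It pays for tests and swaps. Evaluating the stopping condition is not charged.

Rules may be inserted and deleted with arbitrary priorities and overlaps, provided every packet always matches some rule. An update costs both algorithms the current number of rules, counting the updated rule. OPT still uses a first-match list, which must be correct whenever a packet arrives. It may insert a new rule at any position.

### 6.2 Constant Competitiveness Without Transitivity

For packets $p,p'$ with different verdicts, let $\mathcal D(p,p')$ be the set of rules that match exactly one of them and are candidates for that one.

In a correct list, consider the first rule that matches $p$ or $p'$. It cannot match both, since their verdicts differ, so it belongs to $\mathcal D(p,p')$. Therefore **OPT's scan for $p$ meets every set $\mathcal D(p,p')$**.

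Suppose every packet has at most $\rho$ candidates, and put $u=2\rho$. Then $|\mathcal D(p,p')|\le u$.

**The algorithm.** For a request $p$, choose $p'$ to maximize the position $\ell$ of the first rule of $\mathcal D(p,p')$ in the online list. The scan costs at most $\ell$. Give credit $\ell/u$ to every rule of this set. If all packets have the same verdict, the scan is free and nothing is done.

New rules are appended with zero credit. After every request or update, as long as some rule has credit at least its position, move it to the front and reset its credit.

**Theorem 13.** *If every possible packet has at most $\rho$ candidates at all times, this certifying list is strictly $289\rho^2$-competitive against the optimal first-match list, with arbitrary insertions and deletions.*

*Proof.* Let $\operatorname{pos}$ and $\operatorname{pos}^*$ denote the online and offline positions. Put $\kappa=18u$ and
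$$\Phi=\sum_z\max\{0,\;3\operatorname{pos}(z)-\operatorname{credit}(z)-\kappa\operatorname{pos}^*(z)\}.$$
Initially $\Phi=0$. Let $A$ be the sum of all values $\ell$. We consider four events.

*A request that costs OPT $c$.* Adding credit does not increase $\Phi$. Some $z\in\mathcal D(p,p')$ has $\operatorname{pos}^*(z)\le c$. Its online position is at least $\ell$ and exceeds its credit. If $\ell>\kappa c$, its term exceeds $\ell$ and drops by $\ell/u$. In either case, $\ell+u\,\Delta\Phi\le\kappa c$.

*An online move from position $i$.* The term of the moved rule becomes zero. Any other term grows by at most 3, and only if the rule has $\operatorname{pos}^*<3i/\kappa$. Hence $u\,\Delta\Phi\le i/2$. The sum of $i$ over all moves is at most the total credit, which is at most $A$.

*A swap by OPT.* Here $\Delta\Phi\le\kappa$.

*An update of cost $n'$.* An insertion adds a term of at most $3n'$ and increases no other. A deletion increases a term by at most $\kappa$, and only for rules whose new offline position is below $3n'/\kappa$. In both cases, $\Delta\Phi\le3n'$.

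Summing gives $A\le A/2+u\kappa\cdot\mathrm{OPT}$, so $A\le144\rho^2\,\mathrm{OPT}$. Scans and moves cost at most $2A$, and updates cost at most OPT. ∎

To recover the setting of [1], give each rule its own action. Then $\rho=1$, the verdict identifies the best match, and every list that obeys the dependency graph is correct. The ratio is constant without any transitivity assumption.

## 7 Conclusions and Future Directions

Against all correct orders, first-match lists have competitive ratio $\widetilde\Theta(\sqrt n)$ when arriving packets have a bounded number of candidates. A polynomial loss is unavoidable even for two prefix fields. When all packets have a bounded number of candidates, a more informed stopping condition reduces the ratio to a constant.

Several questions remain. We do not know the right exponent for prefix rules, nor whether randomization gives $\widetilde O(\sqrt n)$ for an unbounded number of candidates. Our lower bounds apply to reordering a given rule set, and not to algorithms that create new rules. Finally, an efficient implementation of the stopping condition would allow certifying lists to be evaluated on real traffic.
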